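# Convex Functions with a Prescribed Slope in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We describe the set of all lower semicontinuous proper convex functions on a Hilbert space that share a given slope, without assuming boundedness from below. Modulo constants, and with the Lipschitz constant of the difference as distance, this set is isometric to a closed subset of a sphere. In an infinite-dimensional separable Hilbert space, every nonempty closed subset of a sphere occurs up to isometry. In $\mathbb R^n$, $n\ge2$, the subsets arising from slopes with positive infimum and no direction of translation invariance are exactly the nonempty compact subsets of open hemispheres. For Hilbert norms, we also replace the boundedness condition in the convergence theorem of Pérez-Aros, Thibault and Zagrodny by a necessary and sufficient condition.

*Keywords:* Convex function, slope, Crandall–Pazy direction, eikonal equation, convergence of subdifferentials.

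*2020 Mathematics Subject Classification:* Primary: 49J52; secondary: 47H05, 35F21.

## 1. Introduction

Pérez-Aros, Thibault and Zagrodny [14, 15] carried to infinite dimension the slope version of Attouch's theorem found in [9]. They consider lower semicontinuous (lsc) proper convex functions $f_k$ on an Asplund space, subject to a compactness condition (CTA). By [14, Theorem 4.9], the subdifferentials $\partial f_k$ converge as soon as the slopes $s_{f_k}$ epi-converge to a function $\psi$ admitting points $c_k$ with
$$\psi(c_k)\to0\quad\text{and}\quad\sum_k\big(\psi(c_k)+\psi(c_{k+1})\big)\|c_k-c_{k+1}\|<+\infty. \tag{1}$$
Condition (1) forces any convex function with slope $\psi$ to be bounded from below. Such a function is unique up to a constant: see [4] for smooth functions, [13] for Hilbert spaces and [17] for Banach spaces. Without (1) there may be many candidates for the limit. To know what the convergence of slopes says in general, one must therefore describe the set
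$$\mathcal F(\psi):=\{f \text{ lsc proper convex} \mid s_f=\psi\}\,/\,\text{constants}.$$

The closest earlier work is that of Daniilidis, Salas and Tapia-García [10]. They proposed to supplement the slope by the *Crandall–Pazy direction* $p_f$, the point of least norm in the closure of the range of $\partial f$. They showed that these two data determine $f$ in certain classes of convex functions unbounded from below. Other recent results on slopes assume minimizers [8], a lower bound [5], or convergence of the functions themselves [12]. We know of no earlier description of $\mathcal F(\psi)$.

Here we give one for Hilbert norms. We first prove that any two lsc proper convex functions with the same slope satisfy
$$\operatorname{Lip}(f-g)=\|p_f-p_g\|,$$
and we recover $f$ from $s_f$ and $p_f$ by an explicit formula. In particular, the uniqueness studied in [10] needs no additional hypothesis. The identity makes $\mathcal F(\psi)$ a closed subset of a sphere.

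The main question is then which subsets occur. Separation of variables suggests spherically convex sets, but this is far from the truth. In a separable Hilbert space of dimension at least two, we realize *every* nonempty closed subset of a spherical cap smaller than a hemisphere. This classifies the sets $\mathcal F(\psi)$ up to isometry in $\ell^2$, and up to bi-Lipschitz equivalence in $\mathbb R^n$. For example, a locally Lipschitz function on the plane can be the slope of exactly seventeen convex functions up to constants, or of a Cantor set of them.

Section 2 collects the tools. Section 3 establishes the structure of $\mathcal F(\psi)$. Section 4, the principal one, contains the realization and classification theorems. Section 5 returns to convergence and gives the exact substitute for (1).

## 2. Slopes and gradient curves

Throughout, $H$ is a real Hilbert space, $B(x,r)$ is a closed ball, and $\Gamma_0(H)$ is the set of lsc proper convex functions on $H$. A *path* is a locally absolutely continuous map $\gamma:[0,\infty)\to H$ with $\dot\gamma\in L^2_{\rm loc}$.

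Let $f\in\Gamma_0(H)$. If $\partial f(x)\neq\emptyset$, we write $\partial^\circ f(x)$ for its element of least norm and $s_f(x):=\|\partial^\circ f(x)\|$. Otherwise $s_f(x):=+\infty$. The slope $s_f$ is lsc. Every $x\in\operatorname{dom}f$ is a limit of points $x_k\in\operatorname{dom}s_f$ with $f(x_k)\to f(x)$.

The set $\operatorname{cl}\operatorname{Rge}\partial f=\operatorname{cl}\operatorname{dom}f^*$ is convex. Its element of least norm $p_f$ satisfies $\|p_f\|=\inf s_f$ and
$$\langle\xi-p_f,p_f\rangle\ge0,\qquad \|\xi-p_f\|^2\le\|\xi\|^2-\|p_f\|^2\qquad\text{for all }\xi\in\operatorname{Rge}\partial f. \tag{2}$$
We put $\bar f:=f-\langle p_f,\cdot\rangle$.

**Proposition 2.1.** [6, Chapter III] *Let $f\in\Gamma_0(H)$.*

(a) *For $\alpha\in L^2_{\rm loc}([0,\infty);H)$ and $x\in\operatorname{dom}f$ there is a unique path with $\gamma(0)=x$ and $\alpha\in\dot\gamma+\partial f(\gamma)$ a.e. The distance between two solutions with the same $\alpha$ is nonincreasing.*

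(b) *If $\gamma$ is a path, $\xi\in L^2_{\rm loc}$ and $\xi\in\partial f(\gamma)$ a.e., then $f\circ\gamma$ is locally absolutely continuous, with derivative $\langle\xi,\dot\gamma\rangle$ a.e.*

(c) *The solutions for $\alpha=0$, called gradient curves, extend to a continuous contraction semigroup $S^f_t$ on $\operatorname{cl}\operatorname{dom}f$. The curve $S^f_tx$ has right derivative $-\partial^\circ f(S_t^fx)$ for $t>0$, and also for $t=0$ if $s_f(x)<+\infty$. The slope is nonincreasing along it, and $s_f(S_t^fx)\le s_f(y)+\|x-y\|/t$ for all $y$.*

If $s_f\circ\gamma$ is finite a.e., then $\partial^\circ f\circ\gamma$ is measurable, being a pointwise limit of Yosida approximations. From (c) and (2) we get the classical limits
$$s_f(S^f_tx)\to\|p_f\|,\qquad\partial^\circ f(S^f_tx)\to p_f,\qquad S^f_tx/t\to-p_f\qquad(t\to\infty). \tag{3}$$
In the situation of (b), expanding squares gives
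$$\tfrac12\|\dot\gamma+p_f\|^2+\tfrac12\big(\|\xi\|^2-\|p_f\|^2\big)=\tfrac12\|\dot\gamma+\xi\|^2-(\bar f\circ\gamma)'\quad\text{a.e.} \tag{4}$$

**Lemma 2.2.** *Let $f\in\Gamma_0(H)$, $x_k\to x$ and $\limsup_k s_f(x_k)\le s_f(x)<+\infty$. Then $\partial^\circ f(x_k)\to\partial^\circ f(x)$ and*
$$f(x_k)=f(x)+\langle\partial^\circ f(x),x_k-x\rangle+o(\|x_k-x\|).$$

**Proof.** Any weak cluster point of $\partial^\circ f(x_k)$ belongs to $\partial f(x)$ and has norm at most $s_f(x)$, so it equals $\partial^\circ f(x)$. The bound on the norms makes the convergence strong. Finally, $f(x_k)-f(x)$ lies between $\langle\partial^\circ f(x),x_k-x\rangle$ and $\langle\partial^\circ f(x_k),x_k-x\rangle$. $\square$

In particular, a function with finite continuous slope is $C^1$, as observed in [5, Proposition 3.1]. We also need an invariance theorem of Brézis and Browder.

**Lemma 2.3.** [7] *Let $S_t$ be a continuous contraction semigroup on a complete metric space and let $F$ be a closed subset. If $d(S_tx,F)=o(t)$ as $t\downarrow0$ for every $x\in F$, then $S_tF\subset F$ for all $t\ge0$.*

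## 3. Convex functions with the same slope in Hilbert spaces

In this section $\psi$ is the slope of at least one function in $\Gamma_0(H)$. We set
$$c:=\inf\psi,\qquad V:=\psi^2-c^2,\qquad K(\psi):=\{p_f\mid f\in\mathcal F(\psi)\}.$$
Thus $K(\psi)$ lies on the sphere of radius $c$, and by (2)
$$\|\partial^\circ f(x)-p_f\|\le\sqrt{V(x)}\qquad\text{for all } f\in\mathcal F(\psi),\ x\in\operatorname{dom}\psi. \tag{5}$$

For smooth functions, equality of slopes means that $\nabla(f+g)$ and $\nabla(f-g)$ are orthogonal. We start from this elementary remark, for which no novelty is claimed (compare [10]).

**Theorem 3.1.** *Any $f,g\in\mathcal F(\psi)$ have the same domain, and the least Lipschitz constant of $f-g$ on it is*
$$\operatorname{Lip}(f-g)=\|p_f-p_g\|. \tag{6}$$
*Moreover, $K(\psi)$ is closed, and*
$$\partial f(x)\subset\partial g(x)+B(0,\|p_f-p_g\|)\quad\text{for all }x\in H. \tag{7}$$

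**Proof.** Put $m:=f+g$. On $\Omega:=\operatorname{dom}\psi$ put $w:=f-g$, $a:=\partial^\circ f$ and $b:=\partial^\circ g$.

*Step 1: the semigroup of $m$ preserves $w$ and does not increase $\psi$.* Fix $x\in\Omega$ and let
$$T_tx:=S^g_tS^f_tx=x-\int_0^ta(S^f_sx)\,ds-\int_0^tb(S^g_sS^f_tx)\,ds.$$
Neither $S^f$ nor $S^g$ increases $\psi$. Hence all points occurring here lie in $\{\psi\le\psi(x)\}\cap B(x,2t\psi(x))$. Lemma 2.2 gives
$$T_tx=x-t(a+b)(x)+o(t),\qquad m(T_tx)=m(x)-t\|(a+b)(x)\|^2+o(t).$$
We have $(a+b)(x)\in\partial m(x)$ and $m(T_tx)\ge m(x)-s_m(x)\|T_tx-x\|$. It follows that $\partial^\circ m(x)=(a+b)(x)$, and so $S^m_tx=T_tx+o(t)$.

By Lemma 2.3, each closed set $\{\psi\le r\}$ is invariant under $S^m_t$. Proposition 2.1(b) then shows that $w(S^m_tx)$ is locally absolutely continuous, with derivative $-\langle a-b,a+b\rangle=0$.

*Step 2: the upper bound.* For $x,y\in\Omega$ write $x_t:=S^m_tx$ and $y_t:=S^m_ty$. By convexity,
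$$0\le f(x_t)-f(y_t)-\langle a(y_t),x_t-y_t\rangle\le\langle a(x_t)-a(y_t),x_t-y_t\rangle,$$
and likewise for $g$ and $b$. The two right-hand sides add up to $\langle\partial^\circ m(x_t)-\partial^\circ m(y_t),x_t-y_t\rangle$. This tends to $0$ by (3), since $\|x_t-y_t\|\le\|x-y\|$. Therefore, as $t\to\infty$,
$$w(x)-w(y)=w(x_t)-w(y_t)=\langle(a-b)(y_t),x_t-y_t\rangle+o(1).$$
Subtract the same relation for another point $x'\in\Omega$, with the same $y$:
$$w(x)-w(x')=\langle(a-b)(y_t),x_t-x'_t\rangle+o(1).$$
By (5) and Step 1,
$$|w(x)-w(x')|\le\big(\|p_f-p_g\|+2\sqrt{V(y)}\big)\|x-x'\|.$$
The point $y$ is arbitrary and $\inf V=0$. So $w$ is $\|p_f-p_g\|$-Lipschitz on $\Omega$, and it extends to $\operatorname{cl}\Omega$.

Given $x\in\operatorname{dom}f$, take $x_k\in\Omega$ with $x_k\to x$ and $f(x_k)\to f(x)$. Lower semicontinuity gives $g(x)\le f(x)-w(x)$. By symmetry the domains coincide and $f-g=w$ on them.

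*Step 3: the lower bound.* Fix $x\in\Omega$. Along both $S^f_tx$ and $S^g_tx$ we have $\psi\to c$, hence $a\to p_f$ and $b\to p_g$. By Proposition 2.1(b),
$$\frac{w(S^g_tx)-w(S^f_tx)}t\to\|p_f-p_g\|^2,\qquad\frac{\|S^g_tx-S^f_tx\|}t\to\|p_f-p_g\|.$$
This proves (6).

*Step 4: the remaining assertions.* Let $f_0,g_0\in\Gamma_0(H)$ have the same domain and an $L$-Lipschitz difference. Then
$$\partial f_0(x)\subset\partial\big(g_0+L\|\cdot-x\|\big)(x)=\partial g_0(x)+B(0,L).$$
This gives (7), and also $s_{g_0}\le s_{f_0}+L$.

Suppose that $f_k\in\mathcal F(\psi)$ and $p_{f_k}\to p$. Normalize the $f_k$ to vanish at a fixed point of $\Omega$. By (6), $f_k-f_1$ converges in Lipschitz norm to some $w$. The function $f:=f_1+w$ belongs to $\Gamma_0(H)$, and $\operatorname{Lip}(f-f_k)\to0$. Thus $s_f=\psi$, and (6) gives $p_f=p$. $\square$

From now on $\mathcal F(\psi)$ carries the distance $\operatorname{Lip}(f-g)$. The inverse of the isometry $f\mapsto p_f$ can be written down. The formula combines the action functional of a slope (see, e.g., [1]) with the vanishing discount device of Hamilton–Jacobi theory (see, e.g., [11]).

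**Theorem 3.2.** *Let $f\in\mathcal F(\psi)$ and $p:=p_f$. For $\lambda>0$ put*
$$u_\lambda(x):=\inf\Big\{\frac12\int_0^\infty e^{-\lambda t}\big(\|\dot\gamma+p\|^2+V(\gamma)\big)\,dt\ \Big|\ \gamma\text{ is a path},\ \gamma(0)=x\Big\}.$$
*Then for all $x,y\in\operatorname{dom}f$*
$$f(y)-f(x)=\langle p,y-x\rangle+\lim_{\lambda\downarrow0}\big(u_\lambda(y)-u_\lambda(x)\big).$$

**Proof.** Along the gradient curve from $x$ we have $\|\dot\gamma+p\|^2\le V(\gamma)$, and $V(\gamma)$ is locally integrable and tends to $0$. Hence $u_\lambda(x)$ is finite and $\lambda u_\lambda(x)\to0$.

Let $\gamma$ be any path from $x$ with finite cost $I(\gamma)$, and put $\alpha:=\dot\gamma+\partial^\circ f(\gamma)$. Let $\tilde\gamma$ be the solution in Proposition 2.1(a) for this $\alpha$, starting at $y$. By (5),
$$\Phi(t):=\bar f(\gamma(t))-\bar f(\tilde\gamma(t))\le\sqrt{V(\gamma(t))}\,\|x-y\|\quad\text{a.e.}$$
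Apply (4) to both paths, using $\psi(\tilde\gamma)\le\|\alpha-\dot{\tilde\gamma}\|$. The costs on $[0,T]$ satisfy
$$I_T(\tilde\gamma)-I_T(\gamma)\le\int_0^Te^{-\lambda t}\Phi'\,dt=e^{-\lambda T}\Phi(T)-\Phi(0)+\lambda\int_0^Te^{-\lambda t}\Phi\,dt.$$
The Cauchy–Schwarz inequality gives $\lambda\int_0^\infty e^{-\lambda t}\sqrt{V(\gamma)}\,dt\le\sqrt{2\lambda I(\gamma)}$. In particular $\liminf_{T\to\infty}e^{-\lambda T}\Phi(T)\le0$. Letting $T\to\infty$ and minimizing over $\gamma$, we obtain
$$u_\lambda(y)-u_\lambda(x)\le\bar f(y)-\bar f(x)+\sqrt{2\lambda u_\lambda(x)}\,\|x-y\|.$$
It remains to exchange $x$ and $y$ and let $\lambda\downarrow0$. $\square$

To locate $K(\psi)$ on its sphere, we use two sets defined by $\psi$ alone:
$$C(\psi):=\{v\mid \text{there are } x_k \text{ and } t_k\to\infty\text{ with }\psi(x_k)\to c,\ x_k/t_k\to-v\},$$
$$L(\psi):=\{v\mid\psi(x+tv)=\psi(x)\text{ for all }x\in H,\ t\in\mathbb R\}.$$

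**Theorem 3.3.** *Let $f\in\mathcal F(\psi)$.*

(a) *One has $C(\psi)=\{v\mid\langle\xi-p_f,v\rangle\ge0\text{ for all }\xi\in\operatorname{Rge}\partial f\}$. So $C(\psi)$ is a closed convex cone containing $K(\psi)$.*

(b) *One has $L(\psi)=C(\psi)\cap(-C(\psi))$, and $f(x+v)=f(x)+\langle p_f,v\rangle$ for all $x\in H$, $v\in L(\psi)$.*

(c) *If $H$ is separable, $c>0$ and $L(\psi)=\{0\}$, then $K(\psi)$ lies in an open hemisphere.*

**Proof.** (a) Let $v\in C(\psi)$, with $x_k,t_k$ as in the definition, and let $\xi\in\partial f(x)$. Divide the inequality $\langle\xi-\partial^\circ f(x_k),x-x_k\rangle\ge0$ by $t_k$. By (5), the limit is $\langle\xi-p_f,v\rangle\ge0$.

Conversely, suppose these inequalities hold. Then $\tilde f:=f+\langle v-p_f,\cdot\rangle$ has $p_{\tilde f}=v$. By (3), a gradient curve $x(t)$ of $\tilde f$ satisfies $x(t)/t\to-v$, and $\partial f(x(t))$ contains elements tending to $p_f$. Thus $v\in C(\psi)$. Finally, (2) gives $p_f\in C(\psi)$, and $f$ was arbitrary.

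(b) If $\pm v\in C(\psi)$, then $\langle\cdot,v\rangle=\langle p_f,v\rangle$ on $\operatorname{dom}f^*$. Since $f=f^{**}$, we get $f(x+tv)=f(x)+t\langle p_f,v\rangle$, and so $v\in L(\psi)$.

If $v\in L(\psi)$, choose $y_k$ with $\psi(y_k)\to c$ and put $t_k:=k(1+\|y_k\|)$. The points $y_k\mp t_kv$ show that $\pm v\in C(\psi)$.

(c) Let $\{\xi_i\}$ be dense in $\operatorname{Rge}\partial f$ and put $\nu:=\sum_i2^{-i}(\xi_i-p_f)/(1+\|\xi_i-p_f\|)$. For $v\in C(\psi)$ we have $\langle v,\nu\rangle\ge0$. Equality forces $-v\in C(\psi)$, hence $v=0$. $\square$

**Example 3.4.** On $\mathbb R^2$ let $\psi(x,y)^2=1+e^x+e^y$. The convex functions
$$\int_0^x\sqrt{\cos^2\vartheta+e^s}\,ds+\int_0^y\sqrt{\sin^2\vartheta+e^s}\,ds,\qquad0\le\vartheta\le\pi/2,$$
have slope $\psi$ and directions $(\cos\vartheta,\sin\vartheta)$. Since $C(\psi)$ is the nonnegative quadrant, Theorems 3.1 and 3.3 show that there are no others, up to constants.

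## 4. Slopes with a prescribed set of directions in separable Hilbert spaces

In Example 3.4 every unit vector of $C(\psi)$ is the direction of a convex function with slope $\psi$. We now show that any relatively open set of directions can be removed from a cap.

**Theorem 4.1.** *Let $H$ be separable with $\dim H\ge2$. Let $K$ be a nonempty closed subset of the unit sphere such that $\inf_{p\in K}\langle p,\nu\rangle>0$ for some unit vector $\nu$. Then there is a locally Lipschitz function $\psi:H\to[1,\infty)$ with*
$$\min\psi=1,\qquad L(\psi)=\{0\},\qquad K(\psi)=K.$$*All members of $\mathcal F(\psi)$ are $C^1$.*

We begin with a convex function $\psi^2$ and add small needle-shaped bumps to it. A gradient curve running along a needle violates a second-order condition of Jacobi type. Crossing a needle transversally turns out to be compatible with convexity. The needles will be aligned with the unwanted directions.

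Fix $0<\delta\le1/4$ with $\langle p,\nu\rangle\ge\delta$ on $K$. Put
$$D:=\{x\mid\langle x,\nu\rangle\le-\delta\|x\|\},\qquad V_0:=d(\cdot,D)^2.$$
Then $D$ is a closed convex cone containing $-K$. The function $V_0$ is convex with $2$-Lipschitz gradient, and it equals $\|x\|^2$ on the polar cone
$$D^\circ=\{x\mid\langle x,\nu\rangle\ge\sqrt{1-\delta^2}\,\|x\|\}.$$
Set
$$R:=2/\delta,\qquad x_*:=R\nu,\qquad\mathbb B:=B(x_*,2),\qquad\rho:=\sqrt{1+R^2}.$$
We have $\mathbb B\subset D^\circ$ and $6\le\sqrt{1+V_0}\le R+3$ on $\mathbb B$.

Call $U:H\to\mathbb R$ *admissible* if it is continuous, $U\ge V_0$, and $U=0$ on $D$. Write $\Delta_yg(x):=g(x+y)+g(x-y)-2g(x)$.

**Lemma 4.2.** *Let $U$ be admissible and let $g\in\Gamma_0(H)$ satisfy $s_g^2=1+U$, so that $g$ is $C^1$. Let $x(\cdot)$ be a gradient curve of $g$.*

(a) *On $\mathbb B$ one has $\langle\nabla g,\nu\rangle\ge\|\nabla g\|/4$. If $t_1<t_2$ and $x(t_2)\in\mathbb B$, then*
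$$\langle x(t_1)-x(t_2),\nu\rangle\ge\max\big\{\tfrac14\|x(t_1)-x(t_2)\|,\ t_2-t_1\big\}. \tag{8}$$

(b) *On each compact interval, $x(\cdot)$ minimizes $\int(\|\dot\gamma\|^2+U(\gamma))\,dt$ among paths with the same endpoints. Moreover, for all $y\in H$,*
$$0\le\Delta_yg(x(0))\le\|y\|^2+\frac12\int_0^1\Delta_{(1-t)y}U(x(t))\,dt. \tag{9}$$

**Proof.** (a) Since $s_g=1$ on $D$, we have $-D\subset C(s_g)$. Theorem 3.3(a) gives $\nabla g-p_g\in D^\circ$. Consequently
$$\langle\nabla g,\nu\rangle\ge\tfrac12\|\nabla g-p_g\|-1\ge\tfrac12\|\nabla g\|-\tfrac32.$$
The last expression is at least $\|\nabla g\|/4$ wherever $\|\nabla g\|\ge6$. This holds on $\mathbb B$. It also holds along $x(\cdot)$ on $[t_1,t_2]$, because the slope is nonincreasing along the curve. Integration gives (8).

(b) Every path satisfies
$$g(\gamma(t_1))-g(\gamma(t_2))\le\frac12\int_{t_1}^{t_2}\big(\|\dot\gamma\|^2+1+U(\gamma)\big)\,dt,$$
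with equality for gradient curves. This proves minimality. For (9), apply the inequality on $[0,1]$ to the paths $x(t)\pm(1-t)y$, add, and subtract twice the equality for $x(\cdot)$. $\square$

For admissible $U$ and $p\in K$ define
$$\mathcal A_U(\gamma):=\frac12\int_0^\infty\big(\|\dot\gamma+p\|^2+U(\gamma)\big)\,dt,\qquad F_{U,p}(x):=\langle p,x\rangle+\inf_{\gamma(0)=x}\mathcal A_U(\gamma).$$

**Lemma 4.3.** *The function $F:=F_{U,p}$ is finite and locally Lipschitz, and it equals $\langle p,\cdot\rangle$ on $D$. If $F$ is convex, then $s_F^2=1+U$ and $p_F=p$.*

**Proof.** For $x\in D$ the path $x-tp$ stays in $D$ and has zero action. Any other point can be joined to $0\in D$ by a segment, so $F$ is finite. For a path starting at $x$,
$$\langle p,x\rangle+\frac12\int_0^T\big(\|\dot\gamma+p\|^2+U(\gamma)\big)dt=\langle p,\gamma(T)\rangle+\frac12\int_0^T\big(\|\dot\gamma\|^2+1+U(\gamma)\big)dt.$$
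Traversing a segment $[x,y]$ at the constant speed $\max_{[x,y]}\sqrt{1+U}$ therefore gives
$$|F(x)-F(y)|\le\|x-y\|\max_{[x,y]}\sqrt{1+U}.$$
So $F$ is locally Lipschitz, and $s_F\le\sqrt{1+U}$ if $F$ is convex.

For the reverse inequality take $r>0$ and a path from $x$ whose action is within $r^2$ of the infimum. As $\dot\gamma+p\in L^2$ and $p\ne0$, the path reaches the boundary of $B(x,r)$ at a first point $y$. Then
$$F(x)+r^2\ge F(y)+r\inf_{B(x,r)}\sqrt{1+U}.$$
Use $F(x)-F(y)\le r\,s_F(x)$ and let $r\downarrow0$. Finally, $\nabla F=p$ on $\operatorname{int}D$ and $\|p\|=\inf s_F$, so $p_F=p$. $\square$

The functional $\mathcal A_{V_0}$ is convex, hence so is $h_p:=F_{V_0,p}$. From (9) and $\Delta_yV_0\le2\|y\|^2$ we get $\Delta_yh_p\le2\|y\|^2$. Thus
$$h_p-\|\cdot\|^2\text{ is concave, and }\nabla h_p\text{ is $2$-Lipschitz}. \tag{10}$$
Let
$$\Sigma:=\{v\mid\|v\|=\rho,\ \langle v,\nu\rangle\ge\rho/4\},\qquad\Lambda:=\operatorname{cl}\{\nabla h_p(x_*)\mid p\in K\}\subset\Sigma.$$

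We now define the needles. For a unit vector $\omega$ write $y^\perp:=y-\langle y,\omega\rangle\omega$. Given $0<\sigma\le1$, $z\in H$ and $\ell>0$, put $A:=2\rho$ and
$$\beta(y):=\sigma^2\big(1-\langle y,\omega\rangle^2-\sigma^{-2}\|y^\perp\|^2\big)_+^3,\qquad b(x):=A\ell\,\beta\Big(\frac{x-z}\ell\Big). \tag{11}$$
The function $\beta$ is $C^2$ with bounded Lipschitz Hessian, and direct differentiation gives $\|\nabla\beta\|\le6$ and $\nabla^2\beta\ge-6I$. Hence
$$0\le b\le A\ell,\qquad\|\nabla b\|\le6A,\qquad\nabla^2b\ge-(6A/\ell)I.$$
The support $N$ of $b$ lies in $B(z,\ell)$, and $\|(x-z)^\perp\|\le\sigma\ell$ on $N$.

The next lemma is the key step.

**Lemma 4.4.** *Suppose $\rho\omega\in\Sigma\setminus\Lambda$. There are $\sigma,\eta\in(0,1]$ such that, whenever $\|z-x_*\|+\ell\le\eta$ and $p\in K$, the function $F:=F_{V_0+b,p}$ is convex and satisfies*
$$0\le F-h_p\le A\ell^2,\qquad\|\nabla F-\nabla h_p\|\le2\sqrt A\,\ell. \tag{12}$$
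*Moreover, $F(x)=h_p(x)$ if the gradient curve of $h_p$ from $x$ misses $B(z,\ell)$.*

**Proof.** Neither $\rho\omega$ nor $-\rho\omega$ belongs to the closed set $\Lambda$. Hence $\theta:=\inf_{v\in\Lambda}\|v^\perp\|>0$. Put
$$\tau:=\frac1{2R+6},\qquad\sigma:=\min\Big\{1,\frac{\theta\tau}{36A}\Big\},\qquad M:=2A+1.$$
Below, $\eta$ is taken small in terms of $R$ and $\theta$ only, and implied constants depend only on $R$. Write $h:=h_p$ and $v:=\nabla h(x_*)$.

*Step 1: comparison with $h$.* Define
$$\mathcal E(\gamma):=\frac12\int_0^\infty\|\dot\gamma+\nabla h(\gamma)\|^2\,dt.$$
If $\mathcal A_{V_0}(\gamma)<\infty$, then $\bar h(\gamma(T))\to0$, since this nonnegative number is at most the action of $\gamma$ on $[T,\infty)$. So (4) gives
$$\mathcal A_{V_0}(\gamma)=\bar h(\gamma(0))+\mathcal E(\gamma). \tag{13}$$
Gradient curves of $h$ have finite action, by (4) and $\bar h\ge0$, so they are minimizers. By (8) they spend time at most $2\ell$ in $B(z,\ell)$. Using them as competitors for $F$ proves the first estimate in (12) and the last assertion of the lemma.

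*Step 2: paths with small $\mathcal E$ cross the needle quickly.* Suppose $\mathcal E(\gamma)\le M\ell^2$, and let $\gamma(t_1),\gamma(t_2)\in N$ with $t_1\le t_2$. Then
$$\frac12\int_{t_1}^{t_2}\big(\|\dot\gamma\|^2+\|\nabla h(\gamma)\|^2\big)dt\le\mathcal E(\gamma)+h(\gamma(t_1))-h(\gamma(t_2))\le M\ell^2+2(R+3)\ell.$$
Since $\|\nabla h\|\ge1$, both $t_2-t_1$ and the length of $\gamma$ on $[t_1,t_2]$ are $O(\ell)$. For small $\eta$, (10) gives $\|\nabla h(\gamma)-v\|\le\theta/2$ on this interval. By the Cauchy–Schwarz inequality,
$$\|\gamma(t_2)-\gamma(t_1)+(t_2-t_1)v\|\le\frac\theta2(t_2-t_1)+O(\ell^{3/2}).$$
The component of $\gamma(t_2)-\gamma(t_1)$ orthogonal to $\omega$ has norm at most $2\sigma\ell$, while $\|v^\perp\|\ge\theta$. For small $\eta$ we conclude that
$$t_2-t_1\le6\sigma\ell/\theta. \tag{14}$$

Further, on $[t_1,t_1+\tau]$, as long as $\gamma$ remains in $\mathbb B$, its displacement is at most $(R+3)\tau+\ell\sqrt{2M\tau}=\frac12+O(\ell)$. For small $\eta$ it follows that
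$$\gamma([t_1,t_1+\tau])\subset\operatorname{int}\mathbb B. \tag{15}$$

*Step 3: convexity.* Let $\|x^1-x^0\|\le\ell$ and $0<\varepsilon\le A\ell^2$. For $i=0,1$ choose a path $\gamma^i$ from $x^i$ whose action $\mathcal A_{V_0+b}$ is within $\varepsilon$ of the infimum. Step 1 gives $\mathcal E(\gamma^i)\le2A\ell^2$.

Put $\zeta:=\gamma^1-\gamma^0$, $\gamma^s:=\gamma^0+s\zeta$ and $x^s:=\gamma^s(0)$ for $0\le s\le1$. The convexity of $\mathcal A_{V_0}$, together with (13) and (10), yields
$$\mathcal E(\gamma^s)\le2A\ell^2+(1-s)h(x^0)+sh(x^1)-h(x^s)\le M\ell^2.$$
So Step 2 applies to every $\gamma^s$.

For a.e. $t$, the integrand
$$G_t(s):=\tfrac12\|\dot\gamma^s(t)+p\|^2+\tfrac12(V_0+b)(\gamma^s(t))$$
is $C^{1,1}$ in $s$. For a.e. $s$ it satisfies $G_t''(s)\ge P(s,t)-Q(s,t)$, where
$$P:=\|\dot\zeta\|^2+\|\zeta\|^2\,\mathbf 1_{\operatorname{int}\mathbb B}(\gamma^s),\qquad Q:=\frac{3A}\ell\|\zeta\|^2\,\mathbf 1_N(\gamma^s).$$

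We claim that $\int_0^\infty Q\,dt\le\int_0^\infty P\,dt$ for each $s$. This is clear if $\gamma^s$ misses $N$. Otherwise let $t_s$ maximize $\|\zeta\|$ on the compact set $(\gamma^s)^{-1}(N)$. By (14), the choice of $\sigma$, and (15),
$$\int_0^\infty Q\,dt\le\frac{18A\sigma}\theta\|\zeta(t_s)\|^2\le\frac\tau2\|\zeta(t_s)\|^2\le\int_{t_s}^{t_s+\tau}\big(\|\zeta\|^2+\|\dot\zeta\|^2\big)dt\le\int_0^\infty P\,dt.$$
The third inequality follows by integrating $\|\zeta(t_s)\|^2\le2\|\zeta(t)\|^2+2\tau\int_{t_s}^{t_s+\tau}\|\dot\zeta\|^2$ over $t\in[t_s,t_s+\tau]$.

With $\mu(s):=\frac12\min\{s,1-s\}$ we have
$$\tfrac12G_t(0)+\tfrac12G_t(1)-G_t(\tfrac12)=\int_0^1\mu\, G_t''\,ds\ge\int_0^1\mu\,(P-Q)\,ds.$$
The same formula without $b$ and $Q$ shows that $\iint\mu P\,ds\,dt<\infty$. We may therefore integrate in $t$ and use the claim:
$$\mathcal A_{V_0+b}(\gamma^{1/2})\le\tfrac12\mathcal A_{V_0+b}(\gamma^0)+\tfrac12\mathcal A_{V_0+b}(\gamma^1).$$
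Letting $\varepsilon\downarrow0$ shows that the continuous function $F$ is locally midpoint convex. It is thus convex, and it is $C^1$ by Lemmas 4.3 and 2.2.

Finally, for all $x$ and $y$,
$$\langle\nabla F(x),y\rangle\le F(x+y)-F(x)\le\langle\nabla h(x),y\rangle+\|y\|^2+A\ell^2.$$
Taking $\|y\|=\sqrt A\,\ell$ gives the second estimate in (12). $\square$

**Proof of Theorem 4.1.** *Construction of $\psi$.* For each $\omega$ with $\rho\omega\in\Sigma\setminus\Lambda$, take $\sigma_\omega$ and $\eta_\omega$ from Lemma 4.4, and let $\beta_\omega$ be the corresponding function in (11). Choose a unit vector $\kappa_\omega\perp\omega$ and put
$$\Theta_\omega(v):=\int_0^1\partial^2_{\kappa_\omega}\beta_\omega(-sv)\,ds.$$
This function is continuous, and
$$\Theta_\omega(\rho\omega)=-\frac6\rho\int_0^1(1-s^2)^2\,ds=-\frac{16}{5\rho}.$$
The open sets $O_\omega:=\{\Theta_\omega<-3/\rho\}$ therefore cover $\Sigma\setminus\Lambda$. By separability, countably many of them suffice. List the corresponding vectors as $\omega_1,\omega_2,\dots$, repeating each infinitely often. (If $\Sigma=\Lambda$, no needles are used.)

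Fix a unit vector $\nu'\perp\nu$. Choose $r_i>0$ with $r_{i+1}\le r_i/2$ and $2r_i\le\eta_{\omega_i}$. Put
$$z_i:=x_*+r_i\nu',\qquad\ell_i:=r_i/100,\qquad B_i:=B(z_i,\ell_i).$$
Let $b_i$ be the needle (11) with data $\omega_i,\sigma_{\omega_i},z_i,\ell_i$, and define
$$V:=V_0+\sum_ib_i,\qquad\psi:=\sqrt{1+V}.$$
The $b_i$ are nonnegative, uniformly Lipschitz and disjointly supported. So $V$ is admissible and locally Lipschitz, and $\psi(x_*)=\rho$. The set $\{\psi=1\}=D$ contains no line, hence $L(\psi)=\{0\}$.

If $x\in B_i$ and $x'\in B_j\cup\{x_*\}$ with $j>i$, then
$$|\langle x-x',\nu\rangle|\le r_i/50<\tfrac14\|x-x'\|.$$
Comparing with (8), we obtain the following property.

> (S) No gradient curve of a function as in Lemma 4.2 meets two of the sets $\{x_*\},B_1,B_2,\dots$

*The inclusion $K\subset K(\psi)$.* Let $p\in K$ and $F_i:=F_{V_0+b_i,p}$. By (S) and Lemma 4.4, at each point at most one of the nonnegative functions $F_i-h_p$ is nonzero. Hence
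$$f:=h_p+\sum_i(F_i-h_p)=\sup\{h_p,F_1,F_2,\dots\}$$
is convex. By (12) the series and the series of gradients converge uniformly, so $f$ is $C^1$. Note that $\nabla(F_i-h_p)$ vanishes wherever $F_i-h_p$ does.

If the gradient curve of $h_p$ from $x$ meets $B_i$, then $\nabla f(x)=\nabla F_i(x)$ and $V(x)=V_0(x)+b_i(x)$. If it meets no $B_i$, then $\nabla f(x)=\nabla h_p(x)$ and $V(x)=V_0(x)$. In both cases Lemma 4.3 gives $\|\nabla f(x)\|=\psi(x)$. As $f=\langle p,\cdot\rangle$ on $D$, we have $p_f=p$.

*The inclusion $K(\psi)\subset K$.* Let $g\in\mathcal F(\psi)$. It is $C^1$, and $v:=\nabla g(x_*)\in\Sigma$ by Lemma 4.2(a).

**Claim.** $v\in\Lambda$.

Otherwise $v\in O_\omega$ for some $\omega$ that equals $\omega_i$ for infinitely many $i$. For such an $i$, let $x_i(\cdot)$ be the gradient curve of $g$ from $z_i$. By (S), the compact set $x_i([0,1])$ misses the closed set $\{x_*\}\cup\bigcup_{j\ne i}B_j$. So $V=V_0+b_i$ in a neighborhood of it.

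Apply (9) with $y=r\kappa_\omega$, divide by $r^2$ and let $r\downarrow0$. Using $\Delta_yV_0\le2\|y\|^2$, we get
$$0\le2+\frac12\int_0^1(1-t)^2\,\partial^2_{\kappa_\omega}b_i(x_i(t))\,dt.$$
By (8), $x_i(t)\notin B_i$ for $t>\ell_i$. The substitution $t=\ell_is$ gives
$$0\le2+\frac A2\int_0^1(1-\ell_is)^2\,\partial^2_{\kappa_\omega}\beta_\omega\Big(\frac{x_i(\ell_is)-z_i}{\ell_i}\Big)ds.$$
The speeds of these curves are bounded and $\nabla g$ is continuous at $x_*$. Hence $(x_i(\ell_is)-z_i)/\ell_i\to-sv$, uniformly for $s\in[0,1]$. In the limit,
$$0\le2+\frac A2\Theta_\omega(v)<2-3,$$
a contradiction. The claim is proved.

Choose $p_n\in K$ with $\nabla h_{p_n}(x_*)\to v$. Let $y(\cdot)$ and $y_n(\cdot)$ be the gradient curves of $g$ and $h_{p_n}$ from $x_*$. By (S) and (8), for $t>0$ the point $y(t)$ lies in an open set on which $V=V_0$. By Lemma 4.2(b), all these curves solve the Euler–Lagrange equation
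$$\ddot y=\tfrac12\nabla V_0(y).$$
Its right-hand side is Lipschitz, and the initial data converge. So $y_n(t)\to y(t)$ and $\dot y_n(t)\to\dot y(t)$ for every $t$.

Applying (5) to $h_{p_n}$ and to $g$, we find for each $t>0$
$$\limsup_n\|p_n-p_g\|\le2\sqrt{V(y(t))}.$$
The right-hand side tends to $0$ as $t\to\infty$, by (3). Since $K$ is closed, $p_g\in K$. $\square$

Combining this with Section 3 gives the classification.

**Theorem 4.5.**

(a) *Let $H$ be separable and infinite-dimensional. A nonempty metric space is isometric to $\mathcal F(\psi)$ for some slope $\psi$ on $H$ if and only if it is isometric to a closed subset of a sphere of $H$. Up to homeomorphism, these are exactly the nonempty Polish spaces.*

(b) *Let $n\ge2$. A subset of $S^{n-1}$ equals $K(\psi)$ for some slope $\psi$ on $\mathbb R^n$ with $\inf\psi=1$ and $L(\psi)=\{0\}$ if and only if it is nonempty, compact and contained in an open hemisphere.*

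(c) *Let $n\ge2$. A nonempty metric space is bi-Lipschitz equivalent to $\mathcal F(\psi)$ for some slope $\psi$ on $\mathbb R^n$ if and only if it is bi-Lipschitz equivalent to a compact subset of $S^{n-1}$.*

**Proof.** Necessity follows from Theorems 3.1 and 3.3(c). Sufficiency in (b) is Theorem 4.1.

For (a), let $Z$ be a nonempty closed subset of $\{\|x\|=r\}$ and put $c:=\sqrt{1+r^2}$. Apply Theorem 4.1 to $c^{-1}(Z\times\{1\})$ in $H\oplus\mathbb R\cong H$. The resulting slope satisfies $K(c\psi)=Z\times\{1\}$. The last sentence of (a) holds because every Polish space embeds as a closed subset of $\mathbb R^{\mathbb N}$, which is homeomorphic to the unit sphere of $H$ (see [3]).

For (c), the whole sphere arises from $\psi\equiv1$. Any other compact subset can be moved into an open hemisphere by a Möbius transformation of the sphere. Such a map is bi-Lipschitz, so (b) applies. $\square$

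## 5. Convergence of subdifferentials and slopes without a lower bound

Let $H$ again be an arbitrary Hilbert space. For its norm, the compactness condition of [14] takes the following form.

**(CTA)** Whenever $j:\mathbb N\to\mathbb N$ is increasing, the pairs $(b_k,b_k^*)\in\operatorname{gph}\partial f_{j(k)}$ are bounded, and $b_k+b_k^*$ converges, the sequence $\{b_k\}$ has a convergent subsequence.

Write $J_f:=(I+\partial f)^{-1}$. Painlevé–Kuratowski convergence of $\operatorname{gph}\partial f_k$ to $\operatorname{gph}\partial f$ is equivalent to pointwise convergence of $J_{f_k}$ to $J_f$ (see [2, Chapter 3]). We call $f\in\Gamma_0(H)$ a *cluster function* of $\{f_k\}$ if $J_f$ is a cluster point of $\{J_{f_k}\}$ for pointwise convergence.

Suppose $s_{f_k}$ epi-converges to a proper function $\psi$. Choose $z_j\in\operatorname{dom}\psi$ with $\psi(z_j)\to\inf\psi$. For each $j$ there are pairs $(x_{j,k},x^*_{j,k})\in\operatorname{gph}\partial f_k$ with $x_{j,k}\to z_j$ and $\|x^*_{j,k}\|\to\psi(z_j)$. For any such choice put
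$$\operatorname{osc}_j:=\limsup_{k,l\to\infty}\|x^*_{j,k}-x^*_{j,l}\|.$$

**Theorem 5.1.** *Let $\{f_k\}$ be a sequence in $\Gamma_0(H)$.*

(I) *Assume* (CTA) *and that $s_{f_k}$ epi-converges to a proper function $\psi$. Then the cluster functions form a nonempty subset $\mathcal G$ of $\mathcal F(\psi)$, and*
$$\sup_{f,g\in\mathcal G}\operatorname{Lip}(f-g)=\lim_{j\to\infty}\operatorname{osc}_j. \tag{16}$$

(II) *The following are equivalent:*

(a) *$\operatorname{gph}\partial f_k$ converges in the Painlevé–Kuratowski sense to $\operatorname{gph}\partial f$ for some $f\in\Gamma_0(H)$;*

(b) (CTA) *holds, $s_{f_k}$ epi-converges to a proper function, and $\operatorname{osc}_j\to0$.*

**Proof.** (I) The resolvents are nonexpansive and $J_{f_k}(x_{1,k}+x^*_{1,k})=x_{1,k}$. So each sequence $\{J_{f_k}z\}_k$ is bounded, and (CTA) makes it relatively compact.

Along a free ultrafilter $\mathcal U$, the resolvents thus have a pointwise limit $J$. The set $\{(Jz,z-Jz)\mid z\in H\}$ is cyclically monotone, and it is maximal monotone by Minty's theorem. By Rockafellar's theorem [16] it equals $\operatorname{gph}\partial f$ for some $f=f_{\mathcal U}\in\Gamma_0(H)$. The functions obtained in this way are exactly the cluster functions.

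Each point of $\operatorname{gph}\partial f$ is a limit of points of $\operatorname{gph}\partial f_k$ along $\mathcal U$, hence along a subsequence. This gives $\psi\le s_f$.

Conversely, let $\psi(x)<+\infty$, and take $(x_k,x_k^*)\in\operatorname{gph}\partial f_k$ with $x_k\to x$ and $\|x_k^*\|\to\psi(x)$. Let $\xi$ be the weak limit of $x_k^*$ along $\mathcal U$. The pair $(x,\xi)$ is monotonically related to $\operatorname{gph}\partial f$, so $\xi\in\partial f(x)$, and $\|\xi\|\le\psi(x)$. We conclude that $s_f=\psi$ and that $x_k^*\to\partial^\circ f(x)$ in norm along $\mathcal U$.

In particular,
$$\operatorname{osc}_j=\sup_{f,g\in\mathcal G}\|\partial^\circ f(z_j)-\partial^\circ g(z_j)\|.$$
By (5), this differs from $\sup_{f,g\in\mathcal G}\|p_f-p_g\|$ by at most $2\sqrt{V(z_j)}$. Now (16) follows from Theorem 3.1.

(II) Under (b), all the functions $f_{\mathcal U}$ agree up to constants by (16), so the resolvents converge pointwise.

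Under (a), a sequence as in (CTA) satisfies $b_k=J_{f_{j(k)}}(b_k+b_k^*)$ and therefore converges. The slopes epi-converge to $s_f$ by [14, Theorem 3.1(a)]. Finally $\mathcal G=\{f\}$, so (16) gives $\operatorname{osc}_j\to0$. $\square$

**Remark 5.2.** Under the hypotheses of (I), the condition $\operatorname{osc}_j\to0$ is automatic if $\inf\psi=0$ or if $C(\psi)$ is a ray, since $K(\psi)$ is then a single point. In particular, for Hilbert norms the series in (1) can be omitted.

In the other direction, let $\mathcal G$ be any nonempty compact subset of $\mathcal F(\psi)$. By (7), $\|J_fz-J_gz\|\le\operatorname{Lip}(f-g)$ for $f,g\in\mathcal G$. Take a sequence running infinitely often through each point of a countable dense subset of $\mathcal G$. It satisfies (CTA), all its slopes equal $\psi$, and its set of cluster functions is $\mathcal G$. By Theorem 4.5(a), every nonempty compact metric space occurs in this way in $\ell^2$, up to homeomorphism.

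**Remark 5.3.** The Hilbert norm cannot be replaced by an arbitrary equivalent norm. On $\mathbb R^2$ with the $\ell^1$ norm, $x+\varphi(y)$ has slope $1$ for every convex $1$-Lipschitz function $\varphi$, so $\mathcal F(1)$ is infinite-dimensional. Also, for Euclidean slopes on $\mathbb R^n$ with $L(\psi)\ne\{0\}$, we have not determined exactly which sets $K(\psi)$ occur; Theorem 4.5(c) covers them only up to bi-Lipschitz equivalence.
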